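# On the Number of Concepts That Must Be Removed to Shorten Teaching

Claude

*Autonomous unpublished manuscript*

The class of all concepts over $n$ instances has teaching dimension $n$. We study the smallest fraction $\delta(n,k)$ of its concepts that must be removed so that each remaining concept can be taught with $n-k$ examples. Meshulam's bound on irredundant families of subcubes shows that about $k/n$ is necessary, and a construction of Ellis shows that $O((k/n)\log(n/k))$ suffices when $k=o(n)$. We close this gap, including the constant: $\delta(n,k)=(1+o(1))k/n$ whenever $k/n\to0$. We also prove that Meshulam's bound is *not* asymptotically tight when $k/n$ tends to any constant strictly between $0$ and $1/2$. As a consequence we obtain the worst-case cost, in concepts removed, of saving $k=o(\lg|C|)$ examples over Goldman and Kearns's bound for a class $C$ closed under exclusive-or.

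## 1. INTRODUCTION

The *teaching dimension* of a concept class is the number of labeled examples that a teacher needs, for the worst target in the class, to rule out every other concept. When Goldman and Kearns [6] introduced this measure, they noticed how sensitive it can be to the removal of concepts. If the teaching dimension of $C$ is at least $|C|-j$, then removing one concept brings it down to at most $j$ [6, Theorem 4].

In this paper we consider the opposite situation, in which no concept is exceptional. A class $C$ closed under exclusive-or can be taught with $\lg|C|$ examples [6, Theorem 19], and every one of its concepts needs that many. How much of such a class must be given up in order to save $k$ examples?

The hardest case is the class of all $2^n$ concepts over $n$ instances, for which we write $\delta(n,k)$ for the fraction that must be removed. Thus $(1-\delta(n,k))2^n$ is the largest size of a class of teaching dimension at most $n-k$ over $n$ instances. The counting argument of [6, Theorem 8] bounds this same quantity, but it says nothing when $k\le n/2$. For $k=o(n)$, the results of Meshulam [10] and Ellis [5] give

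$$\frac{k}{n+1}\le\delta(n,k)\le O\Big(\frac kn\log\frac nk\Big).$$

Ellis raised the problem of closing the gap between these two bounds.

Our main result is a construction that attains the lower bound. For every $\varepsilon>0$ there is a $\gamma_0>0$ such that

$$\delta(n,k)\le(1+\varepsilon)\frac kn\qquad\text{for all }1\le k\le\gamma_0n.$$

In this range each example saved costs essentially a $1/n$ fraction of the concepts. The natural way to attain the lower bound is to use a perfect $k$-error-correcting code. However, our range includes $k$ proportional to $n$, where every packing of Hamming balls of radius $k$ is exponentially sparse. We show instead how to combine two constructions so that both their savings and their costs add. Many sparse random constructions, each helping only a few targets but wasting almost nothing, can then be combined into one that helps nearly all targets equally.

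We next show that Meshulam's bound is no longer tight when $k/n$ stays away from zero. If $k/n\to\gamma$ with $0<\gamma<1/2$, his bound tends to $\gamma/(1-\gamma)$. We prove that $\delta(n,k)$ eventually exceeds this value by a positive constant depending on $\gamma$. Hence, among limiting ratios $0\le\gamma<1/2$, his bound on the fraction removed is asymptotically tight exactly when $\gamma=0$.

Finally, we apply these results to classes closed under exclusive-or.

## 2. THE REMOVAL FRACTION

A *teaching sequence* for a concept $c$ in a class $C$ is a sequence of labeled instances with which $c$, and no other member of $C$, is consistent. The teaching dimension $\mathrm{TD}(C)$ is the maximum over $c\in C$ of the length of a shortest teaching sequence for $c$. Passing to a subclass never increases it.

We identify concepts over the instance set $[n]=\{1,\dots,n\}$ with vectors in $\mathbf F_2^n$. We write $e_A$ for the indicator vector of $A\subseteq[n]$, and $e_i$ for $e_{\{i\}}$. The fraction of a cube occupied by a set $D$ is denoted by $\mu(D)$. The subcube through $x$ with direction set $K$ is

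$$Q(x,K)=\{x+e_A: A\subseteq K\}.$$

The instances outside $K$ form a teaching sequence for $c\in C$ if and only if $Q(c,K)\cap C=\{c\}$. For $1\le k\le n$ we define

$$\delta(n,k)=\min\{\mu(D):\ \mathrm{TD}(\mathbf F_2^n\setminus D)\le n-k\}.$$

So a set $D$ is admissible in this minimum if and only if every $x\notin D$ has a $k$-set $K$ with $Q(x,K)\setminus\{x\}\subseteq D$. The same fraction suffices for every class.

**Observation 1.** *From any class $C$ over $n$ instances one can remove at most $\delta(n,k)|C|$ concepts so that the remaining class has teaching dimension at most $n-k$.*

*Proof.* Let $D$ attain the minimum. Every translate of $D$ is admissible, and a uniformly random translate contains each concept with probability $\delta(n,k)$. ∎

Section 3 describes earlier work. Section 4 contains the construction and Section 5 the improved lower bound. Section 6 treats classes closed under exclusive-or, and Section 7 lists open problems.

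## 3. RELATED WORK

Choosing a $k$-dimensional subcube $Q(c,K)$ for each concept as above gives a family in which every subcube has a point lying in none of the others. Such a family is called *irredundant*. Conversely, choosing one such point in each member of an irredundant family gives a class of teaching dimension at most $n-k$. These objects have also been studied as witness codes by Cohen, Randriam, and Zémor [3], and in connection with irredundant DNF formulas by Chukhrov [2].

In our notation, Meshulam [10] proved the first inequality in

$$\delta(n,k)\ \ge\ \delta_0(n,k):=\frac{\sum_{j<k}\binom nj}{\sum_{j\le k}\binom nj}\ \ge\ \frac{\binom n{k-1}}{\binom n{k-1}+\binom nk}=\frac k{n+1}.\tag{1}$$

It is an equality when a perfect $k$-error-correcting code of length $n$ exists. Ellis [5] gave another proof, using Bollobás's inequality for set pairs. He also considered the points at distance exactly $k$ from a random set, obtaining $\delta=O(\delta_0\log(1/\delta_0))$ for $k=o(n)$, and he showed that $\delta(n,1)=\Theta(1/n)$. He expected Meshulam's bound to be nearer the truth than the random construction. We know of no later improvement of either bound for growing $k$ with $k/n$ bounded below $1/2$.

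For fixed $k$, Ellis pointed out the connection with asymptotically perfect codes. A recent preprint [1] constructs almost coverings of the cube by Hamming spheres of a prescribed radius. Any such almost covering with radius $k$ and density $1+o(1)$ can replace our Lemma 8 for that $k$ and that length, so we claim no priority for bounded $k$. We do not use [1]. The point of Theorem 9 is that it holds uniformly up to $k=\gamma_0n$.

Several of our ingredients are borrowed. Lemma 2 is a form of Ellis's random construction. The recursion in Lemma 3 and Corollary 4 is the one used for covering codes by Cooper, Ellis, and Kahng [4] and by Krivelevich, Sudakov, and Vu [8], and for Turán systems by Pikhurko [12]. Describing an array by its row parities and by a sum of its rows, as in Lemma 6, is familiar from product constructions of perfect codes such as Mollard's [11]. The sign argument in Lemma 5 is the parity invariant of the fifteen puzzle.

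We use three published results on binary codes.

*Fact 1* (Preparata [13]). For $\ell=4^j-1$ with $j\ge2$, there is a code $P\subseteq\mathbf F_2^\ell$ with minimum distance $5$ and $\mu(P)=2/(\ell+1)^2$.

*Fact 2* (Kabatyanskii and Panchenko [7]). As $n\to\infty$ through all integers, there are codes $S\subseteq\mathbf F_2^n$ with minimum distance at least $3$ and $\mu(S)=(1-o(1))/(n+1)$.

*Fact 3* (the Elias bound; see [9, Chapter 17]). Fix $0<\rho<1/2$, let $J(\rho)=(1-\sqrt{1-2\rho})/2$, and let $h$ be the binary entropy function. As $w\to\infty$, a code of length $w$ and minimum distance at least $\rho w$ has at most $2^{(1-h(J(\rho))+o(1))w}$ words.

## 4. REMOVING FEW CONCEPTS

### 4.1. *Schemes*

It is convenient to let the number of examples saved depend on the target. A *scheme* of length $n$ is a random map $K$ that assigns a set $K(x)\subseteq[n]$ to each $x\in\mathbf F_2^n$. Its two *shells* are

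$$D_1(K)=\{x+e_i: x\in\mathbf F_2^n,\ i\in K(x)\},$$

$$D_2(K)=\{x+e_A: x\in\mathbf F_2^n,\ A\subseteq K(x),\ |A|\ge2\}.$$

Once both shells are removed, each surviving concept $x$ can be taught without the instances in $K(x)$.

The *parameters* of the scheme are the expected densities $a=\mathbf E\,\mu(D_1(K))$ and $b=\mathbf E\,\mu(D_2(K))$, together with the *yield* $Y=|K(x)|$, where $x$ is uniform and independent of $K$. Padding a scheme with unused coordinates leaves its parameters unchanged.

**Lemma 2.** *Let $1\le\kappa\le n/2$ be an integer, let $\lambda>0$, and put $\eta=\kappa/(n-\kappa+1)$. There is a scheme of length $n$ with $a\le\lambda\eta$ and $b\le\lambda\eta^2/(1-\eta)$ whose yield is $\kappa$ with probability $1-e^{-\lambda}$ and $0$ otherwise.*

*Proof.* Let $N=\binom n\kappa$. Form a set $S$ by including each point independently with probability $1-e^{-\lambda/N}\le\lambda/N$. If some point of $S$ is at distance exactly $\kappa$ from $x$, choose one, and let $K(x)$ be the set of coordinates in which it differs from $x$. Otherwise let $K(x)=\emptyset$. The yield is as claimed.

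Every point of $D_1$ is at distance $\kappa-1$ from a point of $S$, and every point of $D_2$ is within distance $\kappa-2$ of one. Since $\binom n{\kappa-j}\le\eta^jN$, the union bound gives both estimates. ∎

The targets on which a scheme saves too little can be handled on a second set of instances.

**Lemma 3.** *If a scheme of length $n_1$ has parameters $a,b,Y$, and $1\le k\le n_2$, then*

$$\delta(n_1+n_2,k)\le a+b+\Pr[Y<k]\,\delta(n_2,k).$$

*Proof.* Let $U=\{x:|K(x)|<k\}$, let $D'$ attain $\delta(n_2,k)$, and put

$$D=\big((D_1(K)\cup D_2(K))\times\mathbf F_2^{n_2}\big)\cup(U\times D').$$

The expected density of $D$ is at most the stated bound. To see that $D$ is always admissible, let $(x,x')\notin D$. If $x\notin U$, use any $k$ directions from $K(x)$. If $x\in U$, then $x'\notin D'$, and we use the $k$ directions that $D'$ provides for $x'$. ∎

This already eliminates the logarithmic factor.

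**Corollary 4.** *For all $1\le k\le n$ we have $\delta(n,k)\le10k/n$.*

*Proof.* Fix $k$ and use induction on $n$. The claim is trivial for $n\le10k$. For larger $n$, let $n_1=\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$. Lemma 2, with length $n_1$, $\kappa=k$, and $\lambda=\ln4$, gives a scheme with $\Pr[Y<k]=1/4$ and

$$a+b\le\frac{\lambda\eta}{1-\eta}=\frac{k\ln4}{n_1-2k+1}\le\frac{k\ln 4}{0.3\,n}\le\frac{5k}n.$$

By Lemma 3, $\delta(n,k)\le5k/n+\frac14\cdot20k/n=10k/n$. ∎

### 4.2. *Selecting Two Compatible Moves*

To obtain the right constant we shall run two schemes at once, each ignoring the coordinates that the other changes. The next lemma decides where each of them acts. The set $\Phi(y)$ is the part to be ignored. It must be determined by the point $y$ reached *after* a move, so that one removed concept can be shared by almost all of its neighbors.

**Lemma 5.** *For every $\theta>0$ there are an integer $m$, disjoint sets $E_1,E_2\subseteq\mathbf F_2^m$, a set $\Phi(y)\subseteq[m]$ for each $y\in E_1\cup E_2$, and a set $G\subseteq\mathbf F_2^m$ with the following properties.*

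1. *$\mu(E_1),\mu(E_2)\le1/m$ and $\mu(G)\ge1-\theta$.*
2. *Each $x\in G$ has coordinates $t_1,t_2$ such that $y_1=x+e_{t_1}\in E_1$, $y_2=x+e_{t_2}\in E_2$, and*
$$t_1\in\Phi(y_2)\setminus\Phi(y_1),\qquad t_2\in\Phi(y_1)\setminus\Phi(y_2).$$

*Proof.* Take $\ell$ and $P$ from Fact 1 with $3/\ell\le\theta/2$. Let $V$ be a vector space over $\mathbf F_2$ of finite size $T\ge2\ell^2/\theta$. Fix a linear order on $V\cup\{\star\}$, where $\star$ is a blank symbol.

Let $m=\ell T$, index the coordinates by $[\ell]\times V$, and call $\{i\}\times V$ the $i$th block. For $x\in\mathbf F_2^m$ define

$$\pi_i(x)=\sum_{v\in V}x_{i,v}\in\mathbf F_2,\qquad g_i(x)=\sum_{v\in V}x_{i,v}\,v\in V.$$

Flipping coordinate $(i,v)$ flips $\pi_i$ and adds $v$ to $g_i$. The linear map $x\mapsto(\pi(x),g(x))$ is therefore onto $\mathbf F_2^\ell\times V^\ell$, and it carries the uniform distribution to the uniform distribution.

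Let $E$ consist of the points $y$ such that

- $\pi(y)=p+e_j$ for some $p\in P$ and $j\in[\ell]$, and
- the values $g_i(y)$ with $i\ne j$ are distinct and sum to zero.

Here $p$ and $j$ are unique. Let $\Phi(y)$ be the $j$th block. The *list* of $y$ is $(g_1(y),\dots,g_\ell(y))$ with its $j$th entry replaced by $\star$. Place $y$ in $E_1$ if its list has an even number of inversions, and in $E_2$ otherwise. We have

$$\mu(E)\le\frac{2\ell}{(\ell+1)^2}\cdot\frac1T\le\frac2m.$$

For a given value of $\pi$, exchanging the entries in two fixed non-blank positions preserves the conditions on $g$ and reverses the parity of the list. Hence $\mu(E_1)=\mu(E_2)\le1/m$.

Let $G$ consist of the points $x$ such that

- $\pi(x)=p+e_i+e_j$ for some $p\in P$ and $i\ne j$, and
- the values $g_l(x)$ with $l\ne i,j$, together with their sum $u$, are $\ell-1$ distinct elements of $V$.

Since $P$ has minimum distance $5$, both $p$ and $\{i,j\}$ are unique. The first condition thus has probability $\ell(\ell-1)/(\ell+1)^2\ge1-3/\ell$. Given $\pi(x)$, any two of the $\ell-1$ values coincide with probability $1/T$. So $\mu(G)\ge1-3/\ell-\ell^2/T\ge1-\theta$.

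Now let $x\in G$. Flipping the coordinate $(i,\,g_i(x)+u)$ gives a point $y$ with $\pi(y)=p+e_j$ and $g_i(y)=u$. Thus $y\in E$, the set $\Phi(y)$ is block $j$, and the list of $y$ has $u$ in position $i$ and $\star$ in position $j$. In the same way, flipping $(j,\,g_j(x)+u)$ gives a point $y'\in E$ for which $\Phi(y')$ is block $i$, and whose list has $\star$ in position $i$ and $u$ in position $j$.

The two lists differ by a transposition, so one of $y,y'$ lies in $E_1$ and the other in $E_2$. The two flipped coordinates, suitably ordered, satisfy property 2. ∎

### 4.3. *Adding the Savings of Two Schemes*

The *cost* of a scheme is best measured by $a$ times its length. This is at least $\mathbf EY$, because a point of $D_1$ has only one neighbor in each direction. The next lemma adds two yields, up to a small chance of failure, for at most the sum of the two costs.

**Lemma 6.** *Let $\theta$ and $m$ be as in Lemma 5. Suppose two schemes of length $n$ have parameters $a_1,b_1,Y_1$ and $a_2,b_2,Y_2$. Then there is a scheme of length $mn$ with*

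$$a\le\frac{a_1+a_2}m,\qquad b\le2^m(b_1+b_2+a_1a_2),$$

*whose yield is within total variation distance $\theta$ of the sum of independent copies of $Y_1$ and $Y_2$.*

*Proof.* Write a point of $\mathbf F_2^{mn}$ as $z=(z_1,\dots,z_m)$ with rows $z_t\in\mathbf F_2^n$. Let $x(z)\in\mathbf F_2^m$ be the vector of row parities. It is uniform when $z$ is uniform.

For $r\in\{1,2\}$ and each $y\in E_r$, draw a copy $K_y$ of the $r$th scheme and a uniform vector $\tau_y\in\mathbf F_2^n$, all independently. Put

$$\sigma_y(z)=\tau_y+\sum_{t\notin\Phi(y)}z_t.$$

For any fixed $z$, the vectors $\sigma_y(z)$ are uniform and are independent of one another and of the maps $K_y$.

Fix a choice of $t_1,t_2,y_1,y_2$ for each point of $G$. If $x(z)\notin G$, let $K(z)=\emptyset$. Otherwise, using the choice made for $x(z)$, let

$$K(z)=\big(\{t_1\}\times K_{y_1}(\sigma_{y_1}(z))\big)\ \cup\ \big(\{t_2\}\times K_{y_2}(\sigma_{y_2}(z))\big).$$

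We have $t_1\ne t_2$ and $y_1\ne y_2$. So for each fixed $z$ with $x(z)\in G$, the size of $K(z)$ is distributed as the sum of independent copies of $Y_1$ and $Y_2$. This proves the claim about the yield.

To bound the shells, let $z'=z+e_A$, where $A=(\{t_1\}\times A_1)\cup(\{t_2\}\times A_2)$ is a nonempty subset of $K(z)$. By property 2 of Lemma 5, the sum defining $\sigma_{y_r}$ includes row $t_r$ and omits row $t_{3-r}$. Therefore

$$\sigma_{y_r}(z')=\sigma_{y_r}(z)+e_{A_r}\qquad(r=1,2).\tag{2}$$

Suppose first that $|A|=1$, with $A_r\ne\emptyset$. Then $x(z')=y_r$. By (2), every point $z'\in D_1(K)$ therefore satisfies

$$y:=x(z')\in E_1\cup E_2\quad\text{and}\quad\sigma_y(z')\in D_1(K_y).$$

For a fixed $z'$ with $x(z')\in E_r$, the second condition has probability $a_r$. Hence $a\le\mu(E_1)a_1+\mu(E_2)a_2\le(a_1+a_2)/m$.

Suppose next that $|A|\ge2$. Then either some $|A_r|\ge2$, or $|A_1|=|A_2|=1$. By (2), every point $z'\in D_2(K)$ satisfies one of the following.

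- There is a $y\in E_1\cup E_2$ with $\sigma_y(z')\in D_2(K_y)$.
- There is a point of $G$ whose pair $y_1,y_2$ has $\sigma_{y_r}(z')\in D_1(K_{y_r})$ for both values of $r$.

For a fixed $z'$, the first event has probability at most $2^m(b_1+b_2)$. By independence, the second has probability at most $2^ma_1a_2$. ∎

The factor $2^m$ does no harm. It is a constant, and it will multiply only quantities of order $(k/n)^2$.

**Corollary 7.** *For every integer $L\ge1$ and every $\theta>0$ there are positive integers $M$ and $B$ with the following property. From any scheme of any length $n$, with parameters $a_0,b_0,Y_0$, one obtains a scheme of length $Mn$ with*

$$a\le La_0/M,\qquad b\le B(b_0+a_0^2),$$

*whose yield is within total variation distance $\theta$ of the sum of $L$ independent copies of $Y_0$.*

*Proof.* Choose $j$ with $2^j\ge L$, and take $m$ from Lemma 5 with error $\theta/2^j$. At the leaves of a complete binary tree of height $j$, place $L$ copies of the given scheme and $2^j-L$ copies of the empty scheme $K\equiv\emptyset$. Apply Lemma 6 at each internal node.

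Consider a node of height $i$ whose subtree contains $l$ copies of the given scheme. By induction on $i$, its scheme has length $m^in$ and satisfies

$$a\le la_0/m^i,\qquad b\le2^{mi}(lb_0+l^2a_0^2).$$

Its yield is within distance $(2^i-1)\theta/2^j$ of the sum of $l$ independent copies of $Y_0$. Take $M=m^j$ and $B=2^{mj}L^2$. ∎

### 4.4. *The Sharp Constant*

We first save $k$ examples on almost all targets.

**Lemma 8.** *For every $\varepsilon>0$ there is a $\gamma_1>0$ such that, whenever $1\le k\le\gamma_1n$, some scheme of length $n$ has $a+b\le(1+\varepsilon)k/n$ and $\Pr[Y<k]\le\varepsilon$.*

*Proof.* We choose constants in the following order.

1. Take $0<\theta<1$ with $2\theta\le\varepsilon$ and $(1-\theta)^{-2}+\theta\le1+\varepsilon/2$.
2. Take $\lambda>0$ so small that $q=1-e^{-\lambda}$ is at least $(1-\theta)\lambda$.
3. Take $L$ so large that $\Pr[\mathrm{Bin}(L,q)<(1-\theta)Lq]\le\theta$.
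4. Put $k_0=L\lambda/\theta$.

The implied constants below depend only on $\varepsilon$, and $\gamma_1$ is chosen last.

*Case 1: $k\ge k_0$.* Let $\kappa=\lceil k/((1-\theta)Lq)\rceil$. Then

$$L\lambda\kappa\le\frac{k}{(1-\theta)^2}+L\lambda\le(1+\varepsilon/2)k,$$

and in particular $\kappa=O(k)$. Take $M$ and $B$ from Corollary 7 for $L$ and $\theta$, and let $n_0=\lfloor n/M\rfloor$. If $\gamma_1$ is small enough, then $\kappa\le n_0/2$, and Lemma 2 applies at length $n_0$ with

$$\eta=\frac\kappa{n_0-\kappa+1}\le\frac{M\kappa}{n-M\kappa}=O(k/n).$$

Apply Corollary 7 to this scheme and pad the result to length $n$. We obtain

$$a\le\frac{L\lambda\kappa}{n-M\kappa}\le(1+\varepsilon/2)\frac kn+O\Big(\frac{k^2}{n^2}\Big),\qquad b=O\Big(\frac{k^2}{n^2}\Big).$$

For small $\gamma_1$ this gives $a+b\le(1+\varepsilon)k/n$. The yield is within distance $\theta$ of $\kappa\cdot\mathrm{Bin}(L,q)$, which is at least $k$ with probability at least $1-\theta$. So $\Pr[Y<k]\le2\theta$.

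*Case 2: $k<k_0$.* There are finitely many such $k$, and $n\ge1/\gamma_1$. It therefore suffices to treat each $k$ for all sufficiently large $n$.

Take $M$ and $B$ from Corollary 7 for $k$ copies and error $\theta$, and let $n_0=\lfloor n/M\rfloor$. Let $S\subseteq\mathbf F_2^{n_0}$ be the code of Fact 2. Set $K(x)=\{i\}$ if $x+e_i\in S$, and $K(x)=\emptyset$ if there is no such $i$. This scheme has

$$a_0\le\mu(S)\le\frac1{n_0+1},\qquad b_0=0,\qquad\Pr[Y_0=1]=n_0\,\mu(S)=1-o(1).$$

Corollary 7 and padding give a scheme of length $n$ with $a\le k/(M(n_0+1))\le k/n$, $b=O(1/n^2)$, and $\Pr[Y<k]\le\theta+o(1)$. ∎

**Theorem 9.** *For every $\varepsilon>0$ there is a $\gamma_0>0$ such that, for all integers $n$ and $k$ with $1\le k\le\gamma_0n$,*

$$\frac k{n+1}\le\delta(n,k)\le(1+\varepsilon)\frac kn.$$

*Proof.* The lower bound is (1). For the upper bound, let $0<\theta\le1/4$. Take $\gamma_1$ from Lemma 8 with error $\theta^2$, and let $\gamma_0=\min(\theta,\gamma_1/2)$.

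Put $n_2=\lceil\theta n\rceil$ and $n_1=n-n_2$. Since $n\ge1/\gamma_0\ge1/\theta$, we have $n_1\ge(1-2\theta)n\ge n/2$. Hence $k\le\gamma_1n_1$, and also $k\le n_2$. Lemma 8, Lemma 3, and Corollary 4 now give

$$\delta(n,k)\le(1+\theta^2)\frac k{n_1}+\theta^2\,\frac{10k}{n_2}\le\Big(\frac{1+\theta^2}{1-2\theta}+10\theta\Big)\frac kn.$$

The factor in parentheses tends to $1$ as $\theta\to0$. ∎

## 5. A LOWER BOUND FOR LINEAR SAVINGS

We now show that Meshulam's bound cannot be attained asymptotically when $k/n\to\gamma\in(0,1/2)$. The reason is that a class very close to the bound would look, inside most subcubes of a fixed dimension, exactly like a union of spheres. These spheres would bound a packing of balls that is too dense to exist.

Throughout this section $C\subseteq\mathbf F_2^n$ has teaching dimension at most $n-k$. For each $c\in C$ we fix a $k$-set $K_c$ such that $Q_c=Q(c,K_c)$ meets $C$ only in $c$. Put $\beta=1-\delta_0(n,k)$, and define the *slack* $s$ by $\mu(C)=(1-s)\beta$.

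### 5.1. *Defects*

We distinguish two kinds of *defect*.

- A pair $(x,i)$ is a defect if $x\notin C$, $c=x+e_i\in C$, and $i\notin K_c$.
- A triple $(x,i,j)$ with $i\ne j$ is a defect if $x,\ x+e_i\notin C$ and $x+e_j,\ x+e_i+e_j\in C$.

A subcube is *clean* if no defect has all of its points in the subcube.

Choose a uniform point $x$ and, independently, a uniform ordering $i_1,\dots,i_n$ of $[n]$. Let $R_j=Q(x,\{i_1,\dots,i_j\})$ for $0\le j\le n$. The first part of the next proof is Ellis's proof of (1), written in terms of this random chain.

**Lemma 10.** *For $2\le w\le n$, the probability that $R_w$ is not clean is at most $w^22^ws$.*

*Proof.* For $c\in C$, let $F_c$ be the event that $c\in R_j\subseteq Q_c$ for some $j$. The $R_j$ are nested and each $Q_c$ contains only one concept, so these events are disjoint. The event $F_c$ occurs exactly when $x=c+e_A$ for some $A\subseteq K_c$ whose elements all precede the $n-k$ elements outside $K_c$. Thus

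$$\Pr[F_c]=2^{-n}\sum_{l=0}^k\frac{\binom kl}{\binom{n-k+l}l}=2^{-n}\sum_{l=0}^k\frac{\binom n{k-l}}{\binom nk}=\frac{2^{-n}}\beta.$$

It follows that the probability that no $F_c$ occurs is exactly $s$.

Suppose $(x,i_1)$ is a defect. Then $R_0$ contains no concept. Every later $R_j$ contains $c=x+e_{i_1}$ but is not contained in $Q_c$. So none of the events occurs.

Suppose $(x,i_1,i_2)$ is a defect. Then $R_0$ and $R_1$ contain no concept, and every later $R_j$ contains at least two. Again none of the events occurs.

Hence a uniformly random pair, or triple, is a defect with probability at most $s$. The subcube $R_w$ contains $w2^w$ pairs and $w(w-1)2^w$ triples. When they are indexed by their position relative to $x$ and $i_1,\dots,i_w$, each is uniformly distributed. The union bound finishes the proof. ∎

### 5.2. *Clean Subcubes*

Let $R$ be a subcube with direction set $I$. For $c\in C\cap R$ put $N(c)=K_c\cap I$. We call $c+e_{N(c)}$ the *center* of $c$ and $|N(c)|$ its *radius*.

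**Lemma 11.** *If two concepts in a clean subcube have different centers and have radii $r$ and $r'$, then the distance between their centers exceeds $r+r'$.*

*Proof.* All spheres and balls below are taken inside the clean subcube $R$. Cleanliness gives two rules.

(a) For $c\in C\cap R$ and $i\in I$, we have $c+e_i\notin C$ if and only if $i\in N(c)$.

(b) No square in $R$ has two adjacent vertices in $C$ and the other two outside $C$.

Let $c\in C\cap R$, $i\in N(c)$, and $j\in I\setminus N(c)$. By (a), $c+e_j\in C$ and $c+e_i\notin C$. By (b), the point $c'=c+e_i+e_j$ is then in $C$. Rule (a) at $c'$ gives $j\in N(c')$ and $i\notin N(c')$.

Now let $l\in N(c)\setminus\{i\}$. The points $c+e_i$ and $c+e_i+e_l$ lie in $Q_c\setminus\{c\}$, so they are outside $C$. Since $c'\in C$, rule (b) gives $c'+e_l\notin C$, and hence $l\in N(c')$. Thus

$$(N(c)\setminus\{i\})\cup\{j\}\subseteq N(c').$$

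Exchanging the roles of $(c,i)$ and $(c',j)$ shows that this inclusion is an equality. So $c'$ has the same center and radius as $c$.

Let $c$ have center $z$ and radius $r$. The exchanges just described connect the sphere of radius $r$ about $z$. Therefore every point of this sphere is a concept with center $z$. Any point of $R$ closer to $z$ lies in $Q_{c''}\setminus\{c''\}$ for some $c''$ on the sphere, and so is not a concept. In particular, every concept within distance $r$ of $z$ has center $z$.

Finally, let a second concept have center $z'\ne z$ and radius $r'$, where we may assume $r'\le r$. Let $t$ be the distance between $z$ and $z'$. The sphere of radius $r'$ about $z'$ contains a point at distance $|t-r'|$ from $z$. That point is a concept with center $z'$, so $|t-r'|>r$. Since $r'-t<r$, we conclude that $t>r+r'$. ∎

**Theorem 12.** *For every $\gamma\in(0,1/2)$ there is a constant $\alpha(\gamma)>0$ such that, whenever $n\to\infty$ and $k/n\to\gamma$,*

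$$\liminf\delta(n,k)\ \ge\ \frac\gamma{1-\gamma}+\alpha(\gamma)\ >\ \frac\gamma{1-\gamma}=\lim\delta_0(n,k).$$

*Proof.* For fixed $l$, the ratio $\binom n{k-l}/\binom nk$ tends to $(\gamma/(1-\gamma))^l$, and it is always at most $(k/(n-k+1))^l$. Summing over $l$ shows that $\beta\to\beta^*=(1-2\gamma)/(1-\gamma)$. This gives the stated limit of $\delta_0$.

Choose $\rho$ with $2\gamma(1-\gamma)<\rho<\min(2\gamma,1/2)$. Since $J$ is increasing and $J(2\gamma(1-\gamma))=\gamma$, we may choose $\gamma'$ with

$$\rho/2<\gamma<\gamma'<J(\rho)<1/2.$$

Call a concept in a $w$-dimensional subcube *typical* if its radius there is between $\rho w/2$ and $\gamma'w$.

In a clean subcube, Lemma 11 shows that the centers of the typical concepts form a code of minimum distance at least $\rho w$. Each typical concept is within distance $\gamma'w$ of its center, and a ball of this radius has at most $2^{h(\gamma')w}$ points. By Fact 3, the typical concepts make up at most a fraction

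$$2^{-(h(J(\rho))-h(\gamma')-o(1))w}$$

of the subcube. This tends to $0$ as $w\to\infty$.

On the other hand, given $x\in C$, the radius of $x$ in $R_w$ is hypergeometric, with mean $wk/n$ and variance at most $w/4$. By Chebyshev's inequality we can therefore fix $w\ge2$, depending only on $\gamma$, so that both of the following hold for all large $n$:

- typical concepts make up at most a fraction $\beta^*/16$ of any clean $w$-dimensional subcube;
- given $x\in C$, the concept $x$ is typical in $R_w$ with probability at least $1/2$.

Conditioned on $R_w$, the point $x$ is uniform in $R_w$. Bounding the probability that $x$ is a typical concept from both sides, and using Lemma 10, we get

$$\frac{(1-s)\beta}2\le\frac{\beta^*}{16}+w^22^ws.$$

For large $n$ we have $\beta\ge\beta^*/2$. So either $s>1/2$, or the left side is at least $\beta^*/8$. In both cases $s\ge\beta^*/(16w^22^w)$.

Taking $C$ as large as possible gives $\delta(n,k)=\delta_0(n,k)+\beta s$. The theorem follows with $\alpha(\gamma)=(\beta^*)^2/(16w^22^w)$. ∎

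## 6. CLASSES CLOSED UNDER XOR

A nonempty finite class $C$ closed under XOR is a vector space over $\mathbf F_2$ of dimension $d=\lg|C|$, and each instance is a linear functional on it. There are $d$ instances on which $C$ takes every labeling exactly once, while any $r<d$ examples of a target leave at least $2^{d-r}$ consistent concepts. So $\mathrm{TD}(C)=d$, which is the bound of [6, Theorem 19]. We can now state the cost of improving on it.

**Corollary 13.** *Let $\varepsilon$ and $\gamma_0$ be as in Theorem 9, and let $1\le k\le\gamma_0d$. From any class of $2^d$ concepts closed under XOR, one can remove at most a fraction $(1+\varepsilon)k/d$ so that the teaching dimension becomes at most $d-k$. For some such class, a fraction $k/(d+1)$ is necessary.*

*Proof.* Apply Theorem 9 on the $d$ instances just described. For the second statement, take the class of all concepts over $d$ instances. ∎

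Additional instances can make the saving much cheaper, but only down to about $d/2$ examples. We record this elementary complement. Its first part uses the linear independence argument of Aharoni and Holzman (see [5, Proposition 2]).

**Observation 14.** *Let $C$ be closed under XOR with $|C|=2^d$. Every subclass of teaching dimension at most $r$ has at most $\sum_{j\le r}\binom dj$ concepts. If $C$ is the class of all parity functions on $d$ variables, then as $d\to\infty$, removing an $o(1)$ fraction of $C$ brings the teaching dimension down to $(1/2+o(1))d$.*

*Proof.* Identify $C$ with $\mathbf F_2^d$. The indicator of consistency with $r$ examples is a polynomial of degree at most $r$. The indicator arising from a teaching sequence is $1$ at its own target and $0$ on the rest of the subclass. These functions are therefore linearly independent, which proves the first statement.

For the second, let $\Delta=\lceil d^{2/3}\rceil$. Keep the parities whose coefficient vectors have weight within $\Delta$ of $d/2$; these are a $1-o(1)$ fraction. By a union bound over random choices, there is a set $Z$ of $O(\Delta\log d)$ instances on which no nonzero parity of weight at most $2\Delta$ vanishes identically.

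Teach a kept parity $c$ by the instances in $Z$ and the unit vectors in the support of $c$. If another kept parity $c'$ is consistent with these examples, then its support contains that of $c$. So $c+c'$ has weight at most $2\Delta$ and vanishes on $Z$, which forces $c'=c$. ∎

## 7. CONCLUSIONS AND OPEN PROBLEMS

For all $k=o(n)$, we have determined asymptotically the worst-case fraction of concepts that must be removed from a class over $n$ instances to make it teachable with $n-k$ examples. We have also shown that Meshulam's bound is not tight at any limiting ratio $k/n$ in $(0,1/2)$. Table I compares our results with the earlier bounds.

**TABLE I. Bounds on $\delta(n,k)$**

| Range | Meshulam [10] and Ellis [5] | This paper |
|---|---|---|
| $1\le k=o(n)$ | between $k/(n+1)$ and $O((k/n)\log(n/k))$ | $(1+o(1))\,k/n$ |
| $k/n\to\gamma\in(0,1/2)$ | at least $\gamma/(1-\gamma)-o(1)$ | at least $\gamma/(1-\gamma)+\alpha(\gamma)-o(1)$ |

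The constants $\gamma_0$ and $\alpha(\gamma)$ produced by our proofs are very small, and the value of $\delta(n,\lfloor\gamma n\rfloor)$ for a fixed $\gamma$ remains open. How fast does its excess over $\gamma/(1-\gamma)$, for large $n$, vanish as $\gamma\to0$?

At the other end, as $\gamma$ approaches $1/2$, the sizes of the surviving class given by Ellis's construction and by Meshulam's bound differ by a factor tending to $e$. Our construction needs $k/n$ to be small and does not address this gap.

Finally, for large $k$ our classes are built from random sets. It would be useful to have classes of the same size in which membership can be decided, and teaching sequences found, in time polynomial in $n$.
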